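# LOCAL ACCELERATION OF RANDOMIZED SUBSPACE NEWTON: A PROOF BY CONTINUITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a simpler proof of the main convergence theorem for Accelerated Randomized Subspace Regularized Newton (Acc-RSRN; Anonymous, 2026, Theorem 3.3). The original proof bounds the distance between the nonlinear iteration and a quadratic model uniformly over all sketches, and then propagates this error. We show that no such estimate is needed. The expected energy after one step is a quadratic form whose coefficients vary continuously with the base point, so contraction at the minimizer implies contraction nearby. This argument keeps every conclusion of the theorem and drops three of its hypotheses. We also give elementary proofs of the sketch-moment bounds that turn the theorem into an $\widetilde O(n\sqrt{\bar\kappa_r}/r)$ iteration bound, for both Gaussian sketching and ridge leverage score sampling.

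## 1 INTRODUCTION

Randomized subspace Newton methods replace an $n$-dimensional Newton system by its restriction to a small random subspace (Gower et al., 2019; Fuji et al., 2025). Anonymous (2026), henceforth *the source*, adds Nesterov momentum to a regularized version of this step. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the Hessian eigenvalues at a local minimizer, and set

$$\bar\kappa_r=\frac1{n-r}\sum_{i>r}\frac{\lambda_i}{\lambda_n}.$$

The source's main theorem gives a local linear rate in terms of two moments of the sketch. Bounds on these moments then give an iteration complexity of $\widetilde O(n\sqrt{\bar\kappa_r}/r)$.

Much of the proof controls the error between the algorithm and its quadratic model. The theorem, however, asks only for some neighborhood in which part of the quadratic rate survives. This suggests a question:

*Can local acceleration be proved without estimating the nonlinear error?*

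**Our results: One continuity argument and two moment calculations.** It can. Near the minimizer, the step is exactly a bounded random matrix applied to the current displacement. For each sketch this matrix is continuous in the base point, so bounded convergence replaces the perturbation analysis. We also simplify the moment bounds. The table summarizes the changes.

| Task | In the source | Here |
|---|---|---|
| Nonlinear contraction | Five radius constraints, inverse perturbation bound, gradient remainder, $L^2$ error propagation | Positive definiteness is an open condition |
| Unit Armijo step | Cubic Taylor remainder | Comparison of two Hessians |
| Exit, rate and convergence | Two auxiliary processes and Borel–Cantelli | One scalar recursion |
| Gaussian first moment | Small-ball and Markov events | Cauchy–Schwarz in expectation |
| Gaussian second moment | Spectral-norm concentration and operator splitting | Leave one column out |
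| Leverage score first moment | Imported lemma based on determinantal point processes (DPPs) | Direct proof by splitting the sample |

The first three rows concern the main theorem, whose complete proof is Appendices A.1–A.3. All proofs use only textbook facts. Theorems 3.3, 3.5 and 3.6 carry the same numbers as in the source.

**Why avoiding the error estimate matters.** Three hypotheses of the main theorem become unnecessary: a Lipschitz Hessian, the restriction $\gamma\le1/2$ on the regularization exponent, and a sketch-independent lower bound on the reduced system. In particular, Gaussian sketches with zero ridge are now covered. For them the uniform error estimate is false, because scaling a sketch toward zero sends the actual step to zero and leaves the model step unchanged.

**Additional related work.** The energy and its contraction for quadratics are due to Gower et al. (2018), and Proposition A.1 is a compact arrangement of that calculation. Dereziński et al. (2024) and Dereziński et al. (2025, Lemma 2.3) extend it to inexact steps. Their results offer another route to the main theorem, but that route still needs a uniform error bound and its propagation. Passing from a linearization to a nonlinear system is Lyapunov's indirect method; see Hitczenko & Medvedev (2015) for random maps, and Hanzely et al. (2020) for a related local analysis of subspace Newton. The exit argument is classical (Kushner, 1967).

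For Gaussian sketches we keep the source's symmetry reduction and test vector. Spectral-tail bounds for such sketches go back to Dereziński & Rebrova (2024). For leverage scores, the source imports a projection bound that Rathore et al. (2026) prove by reduction to DPPs. Related bounds appear in Garg & Dereziński (2025) and, with one logarithm after Hadamard preprocessing, in Dereziński et al. (2024).

The first half of our proof of that bound is the standard Nyström residual estimate (Alaoui & Mahoney, 2015; Musco & Musco, 2017). We derive it from the Kaczmarz contraction (Strohmer & Vershynin, 2009) and the telescoping argument behind the quantum union bound (O'Donnell & Venkateswaran, 2021). The second half is close in spirit to Lok & Rebrova (2025), who run coordinate descent on a Nyström residual.

**Notation.** Unmarked norms are Euclidean or spectral, $\|x\|_A^2=x^\top Ax$, and $\preceq$ is the Loewner order. The matrix $I_B$ selects the coordinates in $B$, and $A_{BB}=I_BAI_B^\top$. We write $\mu,\nu,M$ for the source's $\underline\mu,\overline\nu,\overline{\mathbf P}_\eta$.

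## 2 THE LOCAL ACC-RSRN RECURSION

**The regularized step.** Fix $\eta\ge0$, $c_1>1$, $c_2>0$, $\gamma>0$, $\alpha\in(0,1/2)$ and $\beta\in(0,1)$. Given a base point $y$ and a sketch $S$, put $g=\nabla f(y)$ and $\Lambda=\max\{0,-\lambda_{\min}(S\nabla^2f(y)S^\top)\}$. The direction is

$$p=-S^\top\Big(S\nabla^2f(y)S^\top+(\eta+c_1\Lambda+c_2\|g\|^\gamma)I\Big)^{-1}Sg,$$

with $p=0$ when $g=0$. The step size $t$ is the first of $1,\beta,\beta^2,\dots$ that passes the Armijo test $f(y+tp)\le f(y)+\alpha t\,g^\top p$.

**Momentum.** Given $0<\mu<\nu$, set $q=\sqrt{\mu/\nu}$, $b=1-q$ and $\theta=1/\sqrt{\mu\nu}$. With $t_k,p_k$ computed from $y_k$ and $S_k$, the recursion is

$$y_k=\frac{x_k+qv_k}{1+q},\qquad x_{k+1}=y_k+t_kp_k,\qquad v_{k+1}=bv_k+qy_k+\theta t_kp_k. \tag{2.1}$$

This is the LOCAL mode of the source's Algorithm 2. As in the source's analysis, it is run without a stopping tolerance.

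## 3 LOCAL CONVERGENCE BY CONTINUITY

### 3.1 ASSUMPTIONS AND MAIN THEOREM

**Assumption 3.1 (Objective).** *The function $f$ is $C^2$ near a stationary point $x_\star$, and $H_\star=\nabla^2f(x_\star)\succ0$.*

**Assumption 3.2 (Sketches).** *The $S_k$ are independent copies of a random matrix $S$ for which $SH_\star S^\top+\eta I$ is almost surely invertible. The matrices*

$$P=H_\star^{1/2}S^\top(SH_\star S^\top+\eta I)^{-1}SH_\star^{1/2},\qquad M=\mathbb EP$$

*satisfy*

$$M\succeq\mu I,\qquad \mathbb E[PM^{-1}P]\preceq\nu M. \tag{3.1}$$

Both assumptions follow from their counterparts in the source. We always have $0\preceq P\preceq I$, and hence $P^2\preceq P$. The energy is

$$\Delta_k=\|H_\star^{1/2}(v_k-x_\star)\|_{M^{-1}}^2+\mu^{-1}\|H_\star^{1/2}(x_k-x_\star)\|^2 .$$

**Theorem 3.3 (Local acceleration).** *Let Assumptions 3.1 and 3.2 hold, and fix $\rho\in(1-q,1)$. There is $\delta>0$, depending only on $\rho$, the local problem, the sketch law and the algorithmic parameters, with the following property. For every fixed initial state with $\Delta_0\le\delta/100$, the event $\mathcal G=\{\Delta_j\le\delta\text{ for all }j\ge0\}$ has probability at least $0.99$, and for all $k\ge0$,*

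$$\mathbb E[\Delta_k\mid\mathcal G]\le2\rho^k\Delta_0,\qquad \mathbb E[f(x_k)-f(x_\star)\mid\mathcal G]\le\mu\rho^k\Delta_0 .$$

*Moreover, $x_k\to x_\star$ and $v_k\to x_\star$ almost surely on $\mathcal G$.*

The source's theorem is the case $\rho=1-q/2$, with $C_f=\mu$. Under the source's stronger hypotheses, Remark A.2 also gives a formula for $\delta$.

### 3.2 OUTLINE OF THE PROOF

We work in coordinates where $x_\star=0$ and $H_\star=I$. Full details are in Appendix A.

**Step 1: Contraction at the minimizer.** If the step is $-Ky$ for a random matrix $K$, the expected next energy is a quadratic form $\Psi_K$ in the state. For $K=P$, completing a square gives $\Psi_P\le(1-q)\Delta$.

**Step 2: Contraction is an open condition.** The actual step has this form, with no remainder.

**Lemma 3.4 (Exact form of the step).** *There is $\sigma>0$ such that, for almost every $S$ and all $\|y\|\le\sigma$, the step from $y$ is $tp=-K(y)y$. The matrix $K(y)$, which depends on $S$, is continuous in $y$ and satisfies $\|K(y)\|\le2$ and $K(0)=P$.*

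Bounded convergence then gives $\Psi_{K(y)}\le\rho\Delta$ for all small $y$.

**Step 3: One recursion.** We set the energy to zero after its first excursion above $\delta$. Its expectation satisfies a single inequality that yields every conclusion.

### 3.3 SPECTRAL-TAIL RATES FOR THE TWO SKETCH FAMILIES

#### 3.3.1 Gaussian sketches

**Theorem 3.5 (Gaussian rate).** *Let $2\le2r\le s\le n$ and $\eta=\frac1s\sum_{i>r}\lambda_i$. If $S\in\mathbb R^{s\times n}$ has independent $\mathcal N(0,1/s)$ entries, then (3.1) holds with*

$$\mu=\frac{s}{8n\bar\kappa_r},\qquad \nu=\frac{72n}{s}.$$

*Under Assumption 3.1, Theorem 3.3 therefore applies with $\rho=1-s/(48n\sqrt{\bar\kappa_r})$.*

The source also assumes $s\le n$, in its Appendix B.1. Decreasing $\mu$ or increasing $\nu$ preserves (3.1), so its unspecified constants may be any $c_{\rm G}\in(0,1/2]$ and $C_{\rm G}\ge72$. The proof is in Appendix B.1.

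#### 3.3.2 Ridge leverage score sampling

Let $1\le r<n/4$, $\eta=\frac1{n-r}\sum_{i>r}\lambda_i$ and $A=H_\star+\eta I$. Define $\ell_i=[A(A+\zeta I)^{-1}]_{ii}$, with $\zeta>0$ chosen so that $\sum_i\ell_i=4r$. Let $\pi$ be a probability vector with $\pi_i\ge\ell_i/L$ for all $i$.

The source's rounded weights, with approximation factor $c_{\rm A}$, dominate the $\ell_i$ and sum to at most $8c_{\rm A}r$. Its sampling law is therefore covered by $L=8c_{\rm A}r$.

**Theorem 3.6 (Leverage score rate).** *Let $B$ be the set of values of $s\ge5\lceil(L+1)\log(8n)\rceil$ independent draws from $\pi$, and let $S=I_B$. Then (3.1) holds with*

$$\mu=\frac{r}{4n\bar\kappa_r},\qquad\nu=\frac{4n}{r}.$$

*Under Assumption 3.1, Theorem 3.3 therefore applies with $\rho=1-r/(8n\sqrt{\bar\kappa_r})$.*

This is the source's rate, with $O(c_{\rm A}r\log n)$ draws in place of $O(c_{\rm A}r\log^3n)$ and without the condition $r\ge C_0\log n$. The proof is in Appendix B.2.

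For either family, $\mathbb E[\Delta_k\mid\mathcal G]\le\varepsilon\Delta_0$ after $O\big((n\sqrt{\bar\kappa_r}/r)\log(2/\varepsilon)\big)$ iterations.

## 4 CONCLUSIONS

Local acceleration of Acc-RSRN follows from a completed square, bounded convergence and a telescoping sum. Its spectral-tail rates need neither matrix concentration theorems nor DPPs. The source's global safeguard and entry certificate are separate results, which we have not revisited.

## A PROOFS FOR THE MAIN THEOREM

Change variables by $x\mapsto H_\star^{1/2}(x-x_\star)$ and $S\mapsto SH_\star^{1/2}$. This preserves the reduced gradient and Hessian, the Armijo test, the recursion (2.1) and $P$. We may thus assume $x_\star=0$ and $H_\star=I$. The term $c_2\|g\|^\gamma$ becomes a continuous function $\xi(y)\ge0$ with $\xi(0)=0$.

For a state $(x,v)$, write

$$\Delta(x,v)=\|v\|_{M^{-1}}^2+\mu^{-1}\|x\|^2,\qquad y=\frac{x+qv}{1+q},\qquad m=bv+qy.$$

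Since $\mu I\preceq M\preceq I$, each of $\|x\|^2,\|v\|^2,\|y\|^2$ is at most $\Delta(x,v)$. For a bounded random matrix $K$, define the quadratic form

$$\Psi_K(x,v)=\mathbb E\,\Delta(y-Ky,\;m-\theta Ky).$$

### A.1 CONTRACTION AT THE MINIMIZER

**Proposition A.1.** $\Psi_P\le(1-q)\Delta$.

*Proof.* By $P^2\preceq P$, (3.1), $\mu\theta=q$ and $\mu\theta^2\nu=1$,

$$\mathbb E\|y-Py\|^2\le\|y\|^2-\|y\|_M^2,$$

$$\mu\,\mathbb E\|m-\theta Py\|_{M^{-1}}^2\le\mu\|m\|_{M^{-1}}^2-2q\,m^\top y+\|y\|_M^2 .$$

Note that $bx+qm=b(1+q)y+q^2y=y$. Thus $m=bv+qy$ and $y=bx+qm$ are both convex combinations. Together with $\mu M^{-1}\preceq I$, this gives

$$\mu\|m\|_{M^{-1}}^2\le b\mu\|v\|_{M^{-1}}^2+q\|y\|^2\le b\mu\|v\|_{M^{-1}}^2+qb\|x\|^2+q^2\|m\|^2 .$$

Combining the three displays and using $y-qm=bx$,

$$\mu\Psi_P\le b\mu\|v\|_{M^{-1}}^2+qb\|x\|^2+\|y-qm\|^2=b\mu\Delta.\qquad\square$$

### A.2 THE NONLINEAR STEP

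*Proof of Lemma 3.4.* Put $\epsilon=(1-2\alpha)/3\in(0,1/3)$. Choose $\sigma$ so that $\|\nabla^2f-I\|\le\epsilon$ on the ball of radius $3\sigma$ about $0$. For $\|y\|\le\sigma$ we have $H_y:=\nabla^2f(y)\succeq\frac23I$. Hence $\Lambda=0$, and the reduced matrix satisfies

$$D(y):=SH_yS^\top+(\eta+\xi(y))I\succeq\tfrac23D(0)\succ0 .$$

Set

$$Q=S^\top D(y)^{-1}S,\qquad K(y)=Q\int_0^1\nabla^2f(\tau y)\,d\tau .$$

Then $p=-Qg=-K(y)y$, the map $K$ is continuous, and $K(0)=P$.

From $SH_yS^\top\preceq D(y)$ we obtain

$$\tfrac23Q^2\preceq QH_yQ\preceq Q. \tag{A.1}$$

So $\|Q\|\le\frac32$ and $\|K(y)\|\le2$, and the segment $[y,y+p]$ stays in the ball of radius $3\sigma$. On that ball $\frac12\nabla^2f\preceq(1-\alpha)H_y$, because $1+\epsilon\le(1+3\epsilon)(1-\epsilon)=2(1-\alpha)(1-\epsilon)$. Taylor's theorem and (A.1) now give

$$f(y+p)-f(y)\le g^\top p+(1-\alpha)\,g^\top QH_yQg\le\alpha\,g^\top p .$$

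The unit step is therefore accepted. $\square$

### A.3 PROOF OF THEOREM 3.3

**One step.** The coefficients of $\Psi_K$ are expectations of polynomials in the entries of $K$. By Lemma 3.4 and bounded convergence, the coefficients of $\Psi_{K(u)}$ tend to those of $\Psi_P$ as $u\to0$.

By Proposition A.1 the form $\rho\Delta-\Psi_P$ is positive definite, and the set of positive definite forms is open. Hence there is $\delta\in(0,\sigma^2]$ such that $\Psi_{K(u)}\le\rho\Delta$ whenever $\|u\|^2\le\delta$.

If $\Delta_k\le\delta$, we may take $u=y_k$. Since $S_k$ is independent of the history $\mathcal F_k$,

$$\mathbb E[\Delta_{k+1}\mid\mathcal F_k]=\Psi_{K(y_k)}(x_k,v_k)\le\rho\Delta_k\qquad\text{on }\{\Delta_k\le\delta\}. \tag{A.2}$$

**All steps.** Let $X_k=\Delta_k$ if $\Delta_j\le\delta$ for all $j<k$, and let $X_k=0$ otherwise. By (A.2),

$$\mathbb EX_{k+1}\le\rho\,\mathbb E\big[X_k\mathbb 1_{\{X_k\le\delta\}}\big].$$

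This gives both $\mathbb EX_k\le\rho^k\Delta_0$ and $\delta\,\mathbb P(X_k>\delta)\le\mathbb EX_k-\mathbb EX_{k+1}$. Since $\mathcal G^c=\bigcup_k\{X_k>\delta\}$, summing the second inequality yields $\mathbb P(\mathcal G^c)\le\Delta_0/\delta\le0.01$.

On $\mathcal G$ we have $X_k=\Delta_k$, so $\mathbb E[\Delta_k\mid\mathcal G]\le\rho^k\Delta_0/0.99$. On the same event, $\nabla^2f\preceq\frac43I$ gives $f(x_k)-f(0)\le\frac23\|x_k\|^2\le\frac23\mu\Delta_k$. Both stated rates follow. Finally, $\sum_kX_k$ has finite expectation, so $X_k\to0$ almost surely. Thus $x_k,v_k\to0$ almost surely on $\mathcal G$. $\square$

**Remark A.2 (A formula for $\delta$).** The proof is complete without this remark, which adapts the source's estimate for readers who want an explicit threshold. In the original coordinates, assume the source's hypotheses: $H_\star\succeq h_-I$, $SH_\star S^\top+\eta I\succeq\ell_\eta I$, and within distance $R$ of $x_\star$ the Hessian is $L_H$-Lipschitz with norm at most $U$. Put $J=\sqrt{(1+\theta^2)/\mu}$ and $\omega=q/(12J)$. For $\rho=1-q/2$ one may take $\delta=h_-\varrho^2$, where

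$$\varrho=\min\left\{\frac R3,\ \frac{(1-2\alpha)h_-}{9L_H},\ \frac{\omega h_-}{2L_H},\ \frac1U\Big(\frac{\omega\ell_\eta}{2c_2}\Big)^{1/\gamma}\right\}.$$

Indeed, the first two terms allow $\sigma=\sqrt\delta$. For $\|y\|\le\sigma$, the last two give $\|H_y-I\|\le\omega/2$ and $(1-\omega)D(0)\preceq D(y)\preceq(1+\omega)D(0)$. Inverting gives $\|Q-P\|\le\omega\|Q\|$, so $\|K(y)-P\|\le3\omega$. The triangle inequality in $L^2$ then yields $\Psi_{K(y)}\le(\sqrt{1-q}+q/4)^2\Delta\le(1-q/2)\Delta$.

## B PROOFS OF THE SKETCH-MOMENT BOUNDS

We return to the original coordinates.

### B.1 GAUSSIAN SKETCHES

*Proof of Theorem 3.5.* By rotational invariance, take $H_\star=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Let $\mathbf s_i$ be the columns of $S$, and put

$$D=\eta I+\sum_j\lambda_j\mathbf s_j\mathbf s_j^\top,\qquad Z_{ij}=\mathbf s_i^\top D^{-1}\mathbf s_j,\qquad z_i=\mathbb EZ_{ii}.$$

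Then $P_{ij}=\sqrt{\lambda_i\lambda_j}\,Z_{ij}$. Negating a column preserves the law of $S$ and conjugates $P$ by a diagonal sign matrix. Hence $M$ and $\mathbb E[PM^{-1}P]$ are diagonal, with entries $\lambda_iz_i$ and $\lambda_i\sum_j\mathbb EZ_{ij}^2/z_j$ respectively. Fix $i$.

**First moment.** Let $u$ be the component of $\mathbf s_i$ orthogonal to $\{\mathbf s_j:j\le r,\ j\ne i\}$, and let $W=\|u\|^2=\mathbf s_i^\top u$. The variable $sW$ is chi-squared with at least $s/2$ degrees of freedom. So $w:=\mathbb EW\ge\frac12$ and $\mathbb EW^2\le3w^2$. The columns with $j>r$, $j\ne i$, are independent of $u$, and therefore

$$\mathbb E\,u^\top Du=\eta w+\lambda_i\mathbb EW^2+\frac ws\sum_{j>r,\,j\ne i}\lambda_j\le3\lambda_iw^2+2\eta w\le4(\lambda_i+\eta)w^2 .$$

Cauchy–Schwarz gives $w^2=(\mathbb E\,\mathbf s_i^\top u)^2\le z_i\,\mathbb E\,u^\top Du$. Hence

$$1/z_i\le4(\lambda_i+\eta). \tag{B.1}$$

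Since $1+\eta/\lambda_i\le2n\bar\kappa_r/s$, we get $\lambda_iz_i\ge s/(8n\bar\kappa_r)$.

**Second moment.** Let $X=\|\mathbf s_i\|^2$ and

$$\phi=\mathbf s_i^\top(\eta I+\lambda_i\mathbf s_i\mathbf s_i^\top)^{-1}\mathbf s_i=\frac X{\eta+\lambda_iX}\le\frac{\max\{1,X\}}{\lambda_i+\eta}.$$

As $Z_{ii}\le\phi$ and $\mathbb EX^2=1+2/s\le2$, we have $\eta\,\mathbb EZ_{ii}^2\le3/(\lambda_i+\eta)$.

For $j\ne i$, put $D_j=D-\lambda_j\mathbf s_j\mathbf s_j^\top$. The Sherman–Morrison formula gives $|Z_{ij}|\le|\mathbf s_i^\top D_j^{-1}\mathbf s_j|$. Average over $\mathbf s_j$, use $D_j\succeq\eta I+\lambda_i\mathbf s_i\mathbf s_i^\top$, and apply Jensen's inequality to $\phi$, which is concave in $X$:

$$\eta\,\mathbb EZ_{ij}^2\le\frac\eta s\,\mathbb E\,\mathbf s_i^\top D_j^{-2}\mathbf s_i\le\frac{\mathbb E\phi}s\le\frac1{s(\lambda_i+\eta)}.$$

Finally, $P^2\preceq P$ gives $\sum_j\lambda_jZ_{ij}^2\le Z_{ii}$. Using (B.1) twice and $s\le n$,

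$$\sum_j\frac{\mathbb EZ_{ij}^2}{z_j}\le4\sum_j(\lambda_j+\eta)\,\mathbb EZ_{ij}^2\le4z_i+\frac{4(3+n/s)}{\lambda_i+\eta}\le\frac{68n}{s}\,z_i\le\nu z_i.\qquad\square$$

### B.2 RIDGE LEVERAGE SCORE SAMPLING

**Lemma B.1 (Mean projection).** *In the setting of Theorem 3.6, $\mathbb E[I_B^\top A_{BB}^{-1}I_B]\succeq\frac12N$, where $N=(A+\zeta I)^{-1}$.*

*Proof.* Let $a_i$ be the columns of $A^{1/2}$, so that $\ell_i=a_i^\top Na_i$. The matrix $\Pi=A^{1/2}I_B^\top A_{BB}^{-1}I_BA^{1/2}$ is the orthogonal projector onto $\operatorname{span}\{a_i:i\in B\}$. We must show that $\mathbb E\Pi\succeq\frac12AN$.

Set $Y_k=a_ia_i^\top/\pi_i$ when the $k$th draw is $i$. Then

$$\mathbb EY_k=A,\qquad N^{1/2}Y_kN^{1/2}\preceq LI,\qquad Y_kNY_k\preceq LY_k .$$

Let $h=\lceil(L+1)\log(8n)\rceil$.

**The first $h$ draws leave a small residual.** The matrices $C_k=N^{1/2}(Y_k+\zeta I)N^{1/2}/(L+1)$ satisfy $0\preceq C_k\preceq I$ and $\mathbb EC_k=I/(L+1)$. Define $T_0=I$ and $T_k=(I-C_k)T_{k-1}$. For every $x$,

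$$\|T_kx\|^2\le\|T_{k-1}x\|^2-\|T_{k-1}x\|_{C_k}^2. \tag{B.2}$$

Taking expectations gives $\mathbb E\|T_h\|_F^2\le ne^{-h/(L+1)}\le\frac18$. By Markov's inequality, $\mathcal E=\{\|T_h\|\le\frac12\}$ has probability at least $\frac12$.

For a unit vector $x$, summing (B.2) gives $\sum_{k\le h}\|T_{k-1}x\|_{C_k}^2\le1$. On $\mathcal E$, Cauchy–Schwarz then yields

$$\tfrac12\le x^\top(I-T_h)x=\sum_{k\le h}x^\top C_kT_{k-1}x\le\Big(\sum_{k\le h}x^\top C_kx\Big)^{1/2}.$$

Thus $\sum_{k\le h}C_k\succeq\frac14I$ on $\mathcal E$. Let $\Pi_1$ be the orthogonal projector onto the range of $\bar Y=\frac1h\sum_{k\le h}Y_k$. It follows that

$$I-\Pi_1\preceq\zeta(\bar Y+\zeta I)^{-1}\preceq\frac{4h\zeta}{L}N\qquad\text{on }\mathcal E. \tag{B.3}$$

**The next $4h$ draws supply a test vector.** Condition on the first $h$ draws, and suppose $\mathcal E$ holds. For any $x$, the vector $u=\frac1{4h}\sum_{k=h+1}^{5h}Y_kNx$ lies in the range of $\Pi$, and $x-\mathbb Eu=\zeta Nx$. Since $\Pi_1\preceq\Pi$, a bias–variance decomposition and (B.3) give

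$$\begin{aligned}
\mathbb E\,x^\top(I-\Pi)x\le\mathbb E\|x-u\|_{I-\Pi_1}^2
&\le\|\zeta Nx\|^2+\frac\zeta L\,\mathbb E\|Y_{h+1}Nx\|_N^2\\
&\le\zeta\,x^\top N(\zeta I+A)Nx=\zeta\,x^\top Nx .
\end{aligned}$$

So on $\mathcal E$ the conditional mean of $\Pi$ is at least $I-\zeta N=AN$. Off $\mathcal E$ we use $\Pi\succeq0$. $\square$

*Proof of Theorem 3.6.* The remaining steps follow the source and Dereziński et al. (2025, Theorem 3.8). Put $\tau=\eta+\zeta$. Lemma B.1 gives $M\succeq\frac12H_\star(H_\star+\tau I)^{-1}$.

From $4r=\sum_i\ell_i\le r+2(n-r)\eta/\zeta$ we get $\eta+\tau\le2n\eta/r$. Since $\lambda_n\le\eta=\lambda_n\bar\kappa_r$,

$$\lambda_{\min}(M)\ge\frac{\lambda_n}{2(\eta+\tau)}\ge\frac r{4n\bar\kappa_r}.$$

Next, $I_BI_B^\top=I$ and $A_{BB}\succeq\eta I$ give $PH_\star^{-1}P=H_\star^{1/2}I_B^\top A_{BB}^{-2}I_BH_\star^{1/2}\preceq P/\eta$. Therefore

$$PM^{-1}P\preceq2P^2+2\tau PH_\star^{-1}P\preceq2(1+\tau/\eta)P\preceq\frac{4n}rP .$$

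Taking expectations proves (3.1). $\square$
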